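# The Critical Sanction: Exact Screening with Many Actions and Outcomes in Scored Reporting

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent reports a probability vector, is paid by a strictly proper score that the principal cannot change, and has a known stake in the action its report triggers. With two outcomes and two actions, a shifted threshold is known to give the first-best decision unless the stake is too large. We treat any finite number of each. Corners of the decision regions can then defeat every decision rule, even at arbitrarily small stakes, and the remedy is a sanction that is never imposed.

For every finite decision problem, every continuous strictly proper score and every positive sanction, if the stakes are small enough, a finite vocabulary of admissible reports makes every best response of every type trigger an optimal action. For constant, distinct stakes of any size, we characterize the least sanction that permits the first best. For approval on a convex polytope inside the simplex, under a smooth score and a regular type distribution, the loss below that sanction has half-integer exponents. As the prize $\gamma$ vanishes at a non-threshold sanction-to-prize ratio, the loss is of order $\gamma^{(k+1)/2}$, where $k$ is the least codimension of a corner that the sanction cannot protect. Finally, for an expected-utility principal and a steep score such as the log score, some sanction suffices at all stakes if and only if each action is uniquely best in some outcome.

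## 1 Introduction

An overseer rarely faces a single yes-or-no question. An AI agent may fail in several ways, and its forecast of those failures may decide whether it acts alone, acts in a sandbox, or hands the task to one of several reviewers. The agent is scored on the forecast and also cares which of these happens. If the overseer could adjust the agent's pay, it could cancel that interest and obtain the truth (Boutilier 2012). Often it cannot, because the score belongs to a benchmark or a training pipeline. Its only choice is what each report leads to.

Lovén and Tarkoma (2026) showed that this choice is enough in the smallest case. With a binary outcome and a binary decision, approving above a suitably inflated *reserve* reproduces the first-best decision under every strictly proper score, provided the reserve exists. Their design results are scalar. Their appendices point out that in higher dimensions an inflated threshold rounds the corners of the target region, and that independence from the score appears to be lost.

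This paper asks whether a principal without transfers can still decide exactly as if it knew the agent's belief. At small stakes it always can, provided it can make some reports unattractive.

### 1.1 The Primitive and the Instrument

The agent has a belief $p$, sends a report $r$, and receives the score plus the value of the resulting decision. The principal commits to a map from reports to decisions. One available decision is a *sanction*, such as suspending the agent, which costs the agent $s$.

In every first-best rule the sanction is imposed with probability zero. Its purpose is to remove reports from consideration, including truthful ones. A *vocabulary* is a finite set of reports, each tied to an action, with every other report sanctioned. An interface that accepts only a fixed list of forecasts is the case of an unlimited sanction.

### 1.2 Contributions

The main result is the first below. The others describe how large a sanction is needed and what a smaller one costs.

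**A finite vocabulary attains the first best at small stakes.** Fix any finite decision problem, any continuous strictly proper score and any $s>0$. For all sufficiently small stakes, which may depend on the outcome, there is a vocabulary under which every best response of every type triggers an optimal action (Theorem 3.2). The rule is deterministic and does not depend on the type distribution. Under the Brier score a sanction proportional to the stakes suffices. Misjudging the stakes by a small $\delta$ costs $O(\delta^2)$ when the type density is bounded (Proposition 3.3).

**There is an exact threshold at every stake size.** For constant and distinct stakes, iterating the reserve construction produces a critical sanction $s_c\in[0,\infty]$. The first best is attainable if and only if $s\ge s_c$ (Theorem 3.1).

**Below the threshold the loss has half-integer exponents.** Suppose the score is smooth, the type density is bounded above and away from zero, and one action carries a small prize $\gamma$. If that action's region is convex and has a corner inside the simplex, every rule without a sanction loses at least a constant times $\gamma^{3/2}$ (Lemma 3.4). For an approve-or-reject decision on an interior convex polytope, we find the order of the optimal loss at all but finitely many ratios $s/\gamma$. It is one of $\gamma^{3/2},\gamma^2,\dots,\gamma^{(d+1)/2}$, where $d+1$ is the number of outcomes, or it is exactly zero (Theorem 3.5).

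**Large stakes require each action to have its own outcome.** For an expected-utility principal and a steep score, some sanction attains the first best at every stake profile if and only if each action is uniquely optimal in some outcome. One report per action is then enough (Theorem 3.6).

### 1.3 Related Work

**Interested experts.** Boutilier (2012) introduced the primitive, with many actions and outcome-dependent stakes, and characterized the compensation that restores truthfulness. Lovén and Tarkoma (2026) removed the compensation and solved the binary case; see also Lovén et al. (2026). We keep their restriction on instruments and work in Boutilier's generality. Cowgill (2026) studies a privately known stake with a binary action and designed transfers.

**Costly misreporting.** The score acts as a lying cost, as in Kartik (2009). Hardt et al. (2016) and Perez-Richet and Skreta (2022, 2024) design approval rules against costly falsification. The general framework of Perez-Richet and Skreta (2024) also uses a null outcome to enforce the requested submission, and it permits extra messages and random requests, neither of which is used here. Restricting an informed party's choices is the instrument of delegation theory (Holmström 1984). The maximal set in Theorem 3.1 follows the idea of the Pareto-dominant separating set of Riley (1979) and Engers (1987).

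**Finite elicitation and Voronoi covers.** Lambert and Shoham (2009) showed that freely designed payments elicit exactly the partitions that are power diagrams. A fixed score restricted to finitely many reports instead yields a Bregman Voronoi diagram (Boissonnat, Nielsen and Nock 2010), here with weights dictated by the stakes. Fitting an unweighted Euclidean Voronoi diagram to a given partition is a classical problem (Heath and Kasif 1993; Aloupis et al. 2013; Abdelkader et al. 2020), and we claim no novelty for that zero-stake Brier case.

We borrow two ideas from this literature and from conforming Delaunay meshing (Murphy, Mount and Gable 2001; Cohen-Steiner, Colin de Verdière and Yvinec 2002). One is to protect faces by balls in order of dimension, and the other is to place sites in pairs across each boundary. Our setting has no reflection symmetry, its weights are prescribed affine functions, and its divergence may be unbounded.

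## 2 Model

### 2.1 The Reporting Game

There are $d+1$ outcomes. We identify the simplex $\Delta$ of beliefs isometrically with a full-dimensional simplex in $\mathbb R^d$ and write $\Delta^\circ$ for its interior. The agent's type $p\in\Delta$ has a positive density $f$.

**Standing hypothesis.** The score $S(r,\omega)\in[-\infty,\infty)$ is strictly proper and continuous in $r\in\Delta$. Write $T_r(p)=\sum_\omega p_\omega S(r,\omega)$, with $0\cdot(-\infty)=0$. The generator $G(p)=T_p(p)$ is finite, continuous and strictly convex on $\Delta$, and differentiable on $\Delta^\circ$. This is what we mean by a continuous strictly proper score. The Brier, spherical and log scores all qualify.

For interior $r$, the function $T_r$ is the tangent plane of $G$ at $r$ (Gneiting and Raftery 2007). The cost of misreporting is $D(p,r)=G(p)-T_r(p)$.

**The principal.** There is a finite set $\mathcal A$ of actions. Action $a$ gives the principal $W_a(p)$, which is continuous and piecewise affine with finitely many pieces. Expected utility is the affine case. The wider class also covers, for example, the worst of several safety margins. Put
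$$\operatorname{reg}_a=\max_{a'}W_{a'}-W_a,\qquad R_a=\{p:\operatorname{reg}_a(p)=0\}.$$
To exclude redundant actions, we assume that each $R_a$ is the closure of its nonempty interior $R_a^\circ\subset\Delta^\circ$, and that these interiors are disjoint.

The sanction $\bot$ is an additional decision whose regret is bounded and bounded away from zero. A *rule* $q$ maps each report to a lottery over $\mathcal A\cup\{\bot\}$.

**The agent.** Its stake in action $a$ is an affine function $b_a\ge0$ on $\Delta$, the expectation of an outcome-dependent benefit measured in units of the score. The sanction is worth $-s\le0$. The agent maximizes
$$T_r(p)+\sum_{a}q_a(r)\,b_a(p)-s\,q_\bot(r).$$
Stakes are *constant* if they do not depend on the outcome, and we then normalize the smallest to zero. In that case $s=0$ means that the principal has no threat beyond the agent's least preferred action.

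We consider measurable rules for which best responses exist, and break ties in the principal's favor. The *loss* of a rule is its expected regret. A rule attains the *first best* if its loss is zero. The binary model of Lovén and Tarkoma has $d=1$, stakes $0$ and $\gamma$, and $s=0$, with their accuracy weight set to one.

### 2.2 Levels and Jensen Gaps

The *level* of an affine function $z$ is
$$L(z)=\max_{\Delta}\,(z-G).$$
It is continuous in $z$. If $L(z)=0$ and the maximum is attained at $r\in\Delta^\circ$, then $z=T_r$. The score is *steep* if the maximum is attained in $\Delta^\circ$ for every $z$. The log score is steep and the Brier score is not.

The *Jensen gap* is $J(x,y)=G(x)+G(y)-2G(\tfrac{x+y}2)$. It is continuous and vanishes only on the diagonal. By compactness, $J(x,y)$ is small if and only if $|x-y|$ is small. For any affine $z$ and $g=G-z$,
$$J(x,y)=g(x)+g(y)-2g\big(\tfrac{x+y}2\big).\tag{2.1}$$
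Applying this along the segment $[p,r]$ with $z=T_r$ gives $J(p,r)\le D(p,r)$.

## 3 The Design Problem

**Running example.** There are three outcomes and three actions, and $W_a(p)=p_a$, so the principal wants to act on the most likely outcome. The score is Brier, with $T_r(p)=2r\cdot p-|r|^2$. The agent gains $0.12$ from action 1 and nothing from the others. Admit only
$$r_1=(0.8,0.1,0.1),\qquad r_2=(0.2,0.7,0.1),\qquad r_3=(0.2,0.1,0.7),$$
and let $r_a$ trigger action $a$. The payoff from $r_a$, stake included, is $1.2\,p_a+0.2\,p_1-0.34$. Every type therefore ranks the three reports exactly as the principal ranks the actions. Any sanction above $0.24$ deters all other reports.

### 3.1 The Iterated Reserve

In the binary model, approval is withheld from any report that would tempt a type who should be rejected. With more actions, withholding one action lowers the payoff of the types who deserve it and exposes them to new temptations. The construction must therefore be repeated.

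Let the stakes be constant. For compact $M\subset\Delta\times\mathcal A$, put
$$U_{M,a}(p)=\max\{T_r(p)+b_a:(r,a)\in M\},$$
with $\max\emptyset=-\infty$. Start from $M_0=\Delta\times\mathcal A$ and define
$$M_{n+1}=\big\{(r,a')\in M_n:\ T_r(p)+b_{a'}\le U_{M_n,a}(p)\ \text{ for all }a\text{ and all }p\in R_a^\circ\big\}.$$
Let $M^*=\bigcap_nM_n$. The *critical sanction* is
$$s_c=\max_a\ \sup_{p\in R_a^\circ}\big(G(p)-U_{M^*,a}(p)\big).$$
It does not depend on $f$.

**Theorem 3.1 (The first best needs exactly the critical sanction).** *Let the stakes be constant and pairwise distinct. The first best is attainable if and only if $s\ge s_c$.*

*In that case it is attained by the rule $q^*$ that assigns to $r$ the highest-stake action $a$ with $(r,a)\in M^*$, and the sanction if there is none. Every interior type weakly prefers $q^*$ to every other first-best rule.*

In the binary model the first round recovers the reserve. There $s_c=0$ when the reserve exists and $s_c=\infty$ when it does not, so a sanction never matters. The results below show that it does in higher dimensions. Proof in Appendix A.1.

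### 3.2 A Finite Vocabulary Attains the First Best

Nothing in Theorem 3.1 prevents the deletions from continuing until no useful report is left. The next theorem rules this out at small stakes. It also allows the stakes to be tied or to depend on the outcome.

**Theorem 3.2 (Finite vocabulary).** *For every decision problem and score as in Section 2, and every $s>0$, there is $\varepsilon>0$ with the following property. For all stakes with $0\le b_a\le\varepsilon$ on $\Delta$, there is a vocabulary such that:*

1. *every best response of every type $p\in\Delta$ lies in the vocabulary and triggers an action that is optimal at $p$;*
2. *every report in the vocabulary lies in $R_a^\circ$ for the action $a$ it triggers;*
3. *every best response $r$ of a type $p$ satisfies $D(p,r)<s$.*

*If $J(x,y)$ lies between two positive multiples of $|x-y|^2$, as under the Brier score, one can take $\varepsilon=\kappa\min\{s,1\}$, where $\kappa>0$ depends only on the problem and the score.*

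Part 1 needs no tie-breaking convention and no exceptional set of types. By part 2, the principal takes each admissible report at face value. Once the agent has chosen, the principal has no reason to revise the action, so commitment is needed only for the sanction. Proof in Appendix A.2.

*Intuition.* A type on the boundary between two regions must be indifferent between their actions, although it values them differently. The difference has to be absorbed by misreporting costs. Near a corner, several such indifferences must hold at once, and they can conflict if some types are free to report truthfully.

The vocabulary denies truthful reporting to every boundary type. It pushes types at vertices furthest from their beliefs, types on edges less far, and so on. Separating these scales stops the boundaries from interfering with one another. Each piece of boundary then has room for two reports, one on each side, whose costs differ by exactly the difference in stakes.

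The vocabulary depends on the stakes, but an error in them has only a second-order cost.

**Proposition 3.3 (Misjudged stakes).** *Fix a vocabulary from Theorem 3.2. Suppose the true stakes, which may be private, differ from the assumed ones by at most $\delta$. As $\delta\to0$, regret is $O(\delta)$ uniformly over types. If $f$ is bounded, the loss is $O(\delta^2)$.*

Proof in Appendix A.3.

### 3.3 Below the Critical Sanction

Throughout this subsection we assume the following.

- The dimension is $d\ge2$, and $f$ is bounded above and away from zero.
- The generator is $C^2$ on $\Delta^\circ$ with positive definite Hessian.
- One action carries a constant prize $\gamma$, and the others carry none.
- The prize action's region is a convex polytope $Q$.
- The sanction is $s=\sigma\gamma$ for a fixed $\sigma\ge0$.

For $x\in\partial Q\cap\Delta^\circ$, define the norm $|h|_x^2=\tfrac12h^\top\nabla^2G(x)h$ and the *clearance*
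$$\rho(x)=\min\big\{|h|_x:\text{ the }|\cdot|_x\text{-unit ball centered at }h\text{ lies in the tangent cone of }Q\text{ at }x\big\}.$$
On a facet, $\rho=1$. Where exactly two facets meet at angle $\alpha$ in this norm, $\rho=1/\sin(\alpha/2)>1$. Where exactly $k$ orthogonal facets meet, $\rho=\sqrt k$.

**Lemma 3.4 (The cost of a corner).** *Let $x\in\Delta^\circ$ lie in the relative interior of a face of $Q$ of codimension $k$, and suppose $\sigma<\rho(x)^2-1$. Then there is $c>0$ such that, for all small $\gamma$, every rule has loss at least $c\,\gamma^{(k+1)/2}$.*

The bound covers randomized rules and any tie-breaking. In the running example the three regions meet at $120^\circ$, so $\rho^2-1=\tfrac13$. If the prize there is made small, no fixed ratio $\sigma<\tfrac13$ attains the first best. The proportional sanction in Theorem 3.2 is therefore of the right order. Proof in Appendix A.4.

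For an approval decision, corners are the only obstruction. When $Q\subset\Delta^\circ$, let $K_k$ be the supremum of $\rho(x)^2-1$ over the relative interiors of the faces of $Q$ of codimension $1,\dots,k$. Then
$$0=K_1<K_2\le\dots\le K_d<\infty.$$

**Theorem 3.5 (The loss exponents).** *Suppose also that the only actions are approval, which carries the prize, and rejection, and that $Q\subset\Delta^\circ$.*

1. *If $\sigma>K_d$, the first best is attainable for all small $\gamma$.*
2. *If $K_{k-1}<\sigma<K_k$ for some $2\le k\le d$, the infimum of the loss over all rules is $\Theta(\gamma^{(k+1)/2})$ as $\gamma\to0$. The same holds with $k=2$ at $\sigma=0$.*

*In particular, $s_c/\gamma\to K_d$.*

For a cube under the Brier score, $K_k=k-1$. At a non-integer ratio $\sigma<d-1$ the loss is of order $\gamma^{(\lfloor\sigma\rfloor+3)/2}$. Each additional prize's worth of sanction gains half a power of $\gamma$, and the loss disappears once $\sigma>d-1$. Proof in Appendix A.5.

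*Intuition.* An approved report must lie about $\sqrt\gamma$ inside $Q$, or outsiders would send it. A type at the corner $x$ pays about $\rho(x)^2\gamma$ to reach such a report and gains only $\gamma$. The sanction must cover the difference. If it does not, a tube of radius $\sqrt\gamma$ around the face is misclassified. The tube has volume of order $\gamma^{k/2}$, and each error in it costs about $\sqrt\gamma$.

### 3.4 Stakes of Any Size

Call an action *anchored* if it is the unique optimal action when some outcome is certain.

**Theorem 3.6 (All stakes).** *Let every $W_a$ be affine and the score steep. The following are equivalent.*

1. *For every stake profile, the first best is attainable with some finite sanction.*
2. *Every action is anchored.*

*Under these conditions, a vocabulary with one report per action makes every best response of every type trigger an optimal action.*

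*If all actions but one are anchored, and the agent strictly prefers every other action to the remaining one in every outcome, a vocabulary with two reports per anchored action does the same.*

The first case covers classification, whatever the agent's interest in the label. The second covers classification with the option of deferring to a human, when the agent likes deferral least. Proof in Appendix A.6.

*Intuition.* A steep score lets the principal demand a nearly categorical report, which amounts to a large bet on one outcome. If each action has its own outcome, these bets can mirror the principal's payoffs and absorb any stake. An action that is optimal only under uncertainty has no such bet to protect it.

## 4 Discussion

### 4.1 What Replaces Compensation

In the binary model with a feasible reserve, transfers restore honest reports but add no welfare (Lovén and Tarkoma 2026). Lemma 3.4 shows that this equivalence already fails with three outcomes and three actions, at arbitrarily small stakes. Theorem 3.2 restores it for every finite problem at small stakes, using only a decision that is never taken.

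The price is further miscalibration. A vocabulary excludes some honest reports by design, including those of types who would receive the least attractive action. Part 3 of Theorem 3.2 limits the damage. Under the Brier score, with a sanction proportional to stakes of size $\varepsilon$, reports stay within $O(\sqrt\varepsilon)$ of beliefs.

### 4.2 Open Questions

The constant $\kappa$ from our proof deteriorates quickly with the dimension, and we give no useful bound on the size of the vocabulary. We do not know the complexity of computing $s_c$, or whether the exponents of Theorem 3.5 describe every finite problem. Our rules are discontinuous, so the multi-dimensional critical slope asked for by Lovén and Tarkoma remains open. The model also assumes that the outcome is observed, and has the same distribution, whichever action is taken.

## 5 Conclusion

A principal who cannot change a proper score can still make exactly the right decision in any finite problem, provided it knows the agent's stakes, those stakes are small, and it can threaten a sanction. The need for the sanction is invisible on the line, where decision regions have no corners. For convex approval regions, the corners determine both the sanction required at small stakes and the order of the loss from a weaker one.

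## Appendix A. Proofs

### A.1 Theorem 3.1: the critical sanction

*Step 1 (the limit).* The score is continuous in the report, so every $M_n$ is compact. Maxima of a continuous function over decreasing compact sets converge to the maximum over their intersection. Hence $U_{M_n,a}\downarrow U_{M^*,a}$ pointwise, and
$$T_r(p)+b_{a'}\le U_{M^*,a}(p)\qquad\text{for all }(r,a')\in M^*\text{ and }p\in R_a^\circ.\tag{A.1}$$

*Step 2 (sufficiency).* Let $s\ge s_c$. Under $q^*$ the agent's payoff is upper semicontinuous in $r$, so best responses exist.

For $p\in R_a^\circ$, choose $(r,a)\in M^*$ attaining $U_{M^*,a}(p)$, which is at least $G(p)-s$. By (A.1), $r$ is not paired with a higher-stake action, so $q^*(r)=a$. Also by (A.1), no unsanctioned report pays more. A sanctioned report pays at most $G(p)-s$. Thus $r$ is a best response, and $q^*$ attains the first best.

*Step 3 (necessity).* Let $q$ attain the first best, and let $U$ be the agent's optimal payoff. Truthful reporting gives $U\ge G-s$. Let $M$ be the closure of the set of pairs $(r,a)$ with $q_a(r)=1$. By continuity, $U_{M,a}\le U$ for each $a$.

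Almost every type in $R_a^\circ$ obtains $a$ with certainty, so $U_{M,a}=U$ almost everywhere on $R_a^\circ$. Both functions are finite and convex on $\Delta^\circ$, hence continuous, and so they agree throughout $R_a^\circ$.

If $M\subset M_n$, then for $(r,a')\in M$ and $p\in R_a^\circ$,
$$T_r(p)+b_{a'}\le U(p)=U_{M,a}(p)\le U_{M_n,a}(p).$$
Hence $M\subset M_{n+1}$, and by induction $M\subset M^*$. It follows that $G-s\le U\le U_{M^*,a}$ on $R_a^\circ$. This gives $s\ge s_c$. It also gives the payoff comparison, which extends to $\Delta^\circ$ by continuity. ∎

### A.2 Theorem 3.2: the finite vocabulary

*Sketch.* We prescribe payoffs below $G$ on a finite net of boundary types, with greater depth on faces of lower dimension. The convex envelope of these payoffs has a crease along every boundary. Rotating a supporting plane about each crease produces a report on either side with the required stake.

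*Step 1 (the arrangement).* Choose a finite set $\mathcal H$ of affine functions with unit gradient whose zero sets include the facet hyperplanes of $\Delta$ and cover the boundaries of all the $R_a$. Let $X$ be the set of points of $\Delta$ at which some member of $\mathcal H$ vanishes.

The components of $\Delta\setminus X$ are open convex sets, which we call *chambers*. Each chamber $C$ lies in $R_{a(C)}^\circ$ for one action $a(C)$, and that action is optimal on all of $\overline C$.

For $x\in X$, let $\dim x$ be the dimension of the intersection of the zero sets containing $x$. Put $X_k=\{x\in X:\dim x\le k\}$. Then $X_{d-1}=X$, and $X_0$ is finite and contains the vertices of $\Delta$. Let $w$ be the diameter of $\Delta$, and let
$$\mu=\min\{|e(v)|:\ e\in\mathcal H,\ v\in X_0,\ e(v)\ne0\}>0.$$

*Step 2 (the depths).* Fix a point $o_C$ in each chamber and put $\bar\theta=\min_C\min_{x\in X}D(x,o_C)>0$. Set $t_0=\tfrac12$. Choose positive numbers $\theta_0,t_1,\theta_1,\dots,t_{d-1},\theta_{d-1}$, in that order, such that
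$$\theta_0\le\min\{s/2,\bar\theta\},\qquad t_k\le\tfrac12,\qquad\theta_k\le\theta_{k-1}/8,$$
and such that
$$|x-y|\le2t_kw\ \Longrightarrow\ J(x,y)\le\theta_{k-1}/4\qquad(k\ge1),\tag{A.2}$$
$$J(x,y)\le2\theta_k\ \Longrightarrow\ |x-y|\le\mu t_k\qquad(k\ge0).\tag{A.3}$$
These choices are possible by Section 2.2. Write $\theta=\theta_{d-1}$ and set $\varepsilon=\theta/2$.

*Step 3 (contact lies in one hyperplane).* Let $z$ be affine and $g=G-z$. Suppose $g\ge0$ on $\Delta$ and $g\ge\tfrac34\theta_k$ on $X_k$ for every $k$. We claim that the points $c\in X$ with $g(c)\le\theta_{\dim c}$ all lie in the zero set of a single member of $\mathcal H$.

Among these points take $c'$ of largest dimension, and choose $e\in\mathcal H$ with $e(c')=0$. Let $c$ be another such point, with $k=\dim c$. By (2.1), $J(c,c')\le g(c)+g(c')\le2\theta_k$. Then (A.3) gives $|e(c)|\le\mu t_k$.

Suppose $e(c)\ne0$. Let $E\subset\Delta$ be the polytope on which each member of $\mathcal H$ either vanishes or has the sign it has at $c$. Its vertices lie in $X_0$. Write $c$ as a convex combination of them, and let $t$ be the total weight on vertices where $e\ne0$. Since $e$ does not change sign on $E$,
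$$0<t\le|e(c)|/\mu\le t_k\le\tfrac12.$$
Thus $c=(1-t)x+tx'$ with $x,x'\in E$ and $e(x)=0$. The point $x$ lies in every zero set containing $c$ and in one that does not contain $c$. So $k\ge1$ and $x\in X_{k-1}$.

The point $y=2c-x=(1-2t)x+2tx'$ lies in $\Delta$, within $2t_kw$ of $x$. By (2.1) and (A.2),
$$g(x)\le J(x,y)+2g(c)\le\theta_{k-1}/4+2\theta_k\le\theta_{k-1}/2.$$
This contradicts $g\ge\tfrac34\theta_{k-1}$ on $X_{k-1}$ and proves the claim.

*Step 4 (the net).* Triangulate $X$ so that every $X_k$ is a subcomplex and $G$ varies by at most $\theta/4$ on each simplex. Let $N$ be the vertex set, and put
$$P=\{z\text{ affine}:\ z(c)\le G(c)-\theta_{\dim c}\ \text{ for all }c\in N\}.$$
Call $c\in N$ a *contact* of $z$ if its constraint is tight. Averaging over the vertices of a simplex gives
$$z\le G-\tfrac34\theta_k\ \text{ on }X_k,\qquad\text{for all }z\in P\text{ and all }k.\tag{A.4}$$
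Step 3 therefore yields:

$(*)$ If the contacts of $z\in P$ do not all lie in the zero set of one member of $\mathcal H$, then $L(z)>0$.

Let $U=\max_{z\in P}z$ on $\Delta$. This is the lower convex envelope of the prescribed values on $N$. Its maximal affine pieces form a regular subdivision of $\Delta$ (De Loera, Rambau and Santos 2010, Ch. 2). That is, $\Delta$ is divided face to face into finitely many $d$-dimensional polytopes $\tau$, on each of which $U$ equals some $z_\tau\in P$, and every vertex of $\tau$ is a contact of $z_\tau$.

Call these polytopes *tiles* and their shared $(d-1)$-dimensional faces *walls*. By $(*)$, $L(z_\tau)>0$ for every tile.

*Step 5 (tiles respect chambers).* Let $z\in P$ have $L(z)>-\tfrac34\theta$. The set
$$K(z)=\{x\in\Delta:\ z(x)-G(x)>-\tfrac34\theta\}$$
is nonempty and convex. By (A.4) it misses $X$, so it lies in one chamber, which we call the *label* of $z$. The label is locally constant where it is defined, because a point of $K(z)$ remains in $K(z')$ for $z'$ near $z$.

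Suppose the wall between $\tau$ and $\tau'$ meets a chamber $C$. Then it lies in no zero set of $\mathcal H$. Its vertices are contacts of every $z$ on the segment $[z_\tau,z_{\tau'}]$. By $(*)$ the level is positive along that segment, so $z_\tau$ and $z_{\tau'}$ have the same label. Any two tiles meeting $C$ are joined by a chain of such walls, as a generic segment in $C$ shows. Hence all tiles meeting $C$ share one label.

That label is $C$. Indeed, $T_{o_C}\in P$ because $\theta_0\le\bar\theta$. A tile $\tau$ containing $o_C$ therefore has $z_\tau(o_C)=U(o_C)\ge G(o_C)$, so $o_C\in K(z_\tau)$.

Consequently each tile meets exactly one chamber, is labeled by it, and lies in its closure.

*Step 6 (words).* Subtract $\varepsilon$ from all the agent's payoffs, which does not affect its choices. Put $\beta_C=b_{a(C)}-\varepsilon$, so that $-\theta/2\le\beta_C\le0$.

A *word of $C$* is a function $z=T_r+\beta_C\in P$ with $r\in C$. It is the payoff from a report $r$ that triggers $a(C)$. Since $z(r)-G(r)\ge-\theta/2$, its label is $C$. We claim:

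$(**)$ If $\tau\subset\overline C$, and $z'\in P$ either has no label or has a label other than $C$, then the segment $[z_\tau,z']$ contains a word of $C$.

At $z=z_\tau$ we have $L(z-\beta_C)\ge L(z_\tau)>0$. Move $z$ toward $z'$. As long as $L(z-\beta_C)\ge0$, we have $L(z)\ge-\theta/2$, so the label is defined and remains $C$. This cannot continue all the way to $z'$.

Hence there is a first $z$ with $L(z-\beta_C)=0$, and its label is $C$. Let $r$ attain that maximum. Then $z(r)-G(r)=\beta_C(r)\ge-\theta/2$, so $r\in K(z)\subset C\subset\Delta^\circ$. Therefore $z-\beta_C=T_r$, which proves $(**)$.

*Step 7 (the vocabulary).* We select two finite families of words.

First, consider a wall between tiles $\tau\subset\overline C$ and $\tau'\subset\overline{C'}$ with $C\ne C'$. By $(**)$, the segment $[z_\tau,z_{\tau'}]$ contains a word of $C$ and a word of $C'$. Select one of each. Both equal $U$ on the wall. Such walls cover $\partial C\cap\Delta^\circ$, because the tiles in $\overline C$ subdivide it. Therefore
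$$\text{each }x\in\partial C\cap\Delta^\circ\text{ has a selected word }z\text{ of }C\text{ with }z(x)=U(x).\tag{A.5}$$

Second, fix $p\in\Delta$ and let $r$ approach $p$ along a segment from an interior point. By (2.1), $D(p,r)\le J(p,2r-p)\to0$. So some interior $r$ has $D(p,r)<\theta_0$. The function $z'=T_r-\theta_0$ belongs to $P$ and has no label. A tile $\tau$ containing $p$ has $z_\tau(p)\ge z'(p)$. By $(**)$ there is a word $z$ with
$$z(p)\ge z'(p)>G(p)-2\theta_0.$$
The strict inequality $z>G-2\theta_0$ persists near $p$. By compactness we can select finitely many words whose maximum exceeds $G-2\theta_0$, and hence $G-s$, everywhere.

The vocabulary consists of the reports of the selected words, with a report in $C$ triggering $a(C)$. This gives part 2. A sanctioned report pays at most $G(p)-s$, so it is never a best response. For a best word $z=T_r+\beta_C$ we have $D(p,r)=G(p)-z(p)+\beta_C(p)<s$, which is part 3.

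*Step 8 (every choice is correct).* Let $z'=T_{r'}+\beta_{C'}$ be a selected word, and let $p\notin\overline{C'}$. We show that $p$ strictly prefers another selected word.

Some nontrivial initial part of the segment from $p$ to $r'$ lies in a closed chamber $\overline C$, and necessarily $C\ne C'$. Let $x$ be the last point of the segment in $\overline C$. It lies strictly between $p$ and $r'$, and it belongs to $\partial C\cap\Delta^\circ$.

By (A.5), a selected word $z$ of $C$ has $z(x)=U(x)\ge z'(x)$. Since $r'\notin C$ and $K(z)\subset C$,
$$z(r')\le G(r')-\tfrac34\theta<G(r')+\beta_{C'}(r')=z'(r').$$
The affine function $z-z'$ is negative at $r'$ and nonnegative at $x$, so it is positive at $p$.

Thus only types in $\overline{C'}$ can choose $z'$, and $a(C')$ is optimal for all of them. This proves part 1.

*Step 9 (the proportional bound).* Suppose $\kappa_-|x-y|^2\le J(x,y)\le\kappa_+|x-y|^2$. Step 2 is satisfied by $\theta_0=\min\{s/2,\bar\theta,\kappa_-\mu^2/8\}$ and
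$$t_k=\min\Big\{\frac12,\ \frac1{4w}\sqrt{\frac{\theta_{k-1}}{\kappa_+}}\Big\},\qquad\theta_k=\min\Big\{\frac{\theta_{k-1}}8,\ \frac{\kappa_-\mu^2t_k^2}2\Big\}.$$
Since $\theta_{k-1}\le\bar\theta$, each ratio $\theta_k/\theta_{k-1}$ is bounded below independently of $s$. Hence $\varepsilon\ge\kappa\min\{s,1\}$ for some $\kappa>0$. ∎

### A.3 Proposition 3.3: misjudged stakes

Let $\widehat U$ be the maximum of the selected words. It exceeds $G-s$ by a positive margin, so the sanction remains unattractive for small $\delta$.

Let $z$ be a word that triggers $a$. By part 1 of Theorem 3.2, $\widehat U-z$ is positive wherever $\operatorname{reg}_a$ is. Triangulate $\Delta$ so that both functions are affine on each simplex. Comparing them at the vertices gives $\lambda>0$, common to all the words, with $\widehat U-z\ge\lambda\operatorname{reg}_a$.

A type that chooses $z$ under the true stakes has $\widehat U(p)-z(p)\le2\delta$, so its regret is at most $2\delta/\lambda$. Since $\operatorname{reg}_a$ is piecewise affine, the set $\{0<\operatorname{reg}_a\le2\delta/\lambda\}$ has volume $O(\delta)$. Multiplying the two bounds gives the loss $O(\delta^2)$. ∎

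### A.4 Lemma 3.4: the cost of a corner

We use the fact that $\operatorname{reg}_a(p)$ lies between two positive multiples of $\operatorname{dist}(p,R_a)$. The upper bound is Lipschitz continuity. For the lower bound, take a simplex containing $p$ on which $\operatorname{reg}_a$ is affine, from a fixed triangulation. The weight that $p$ places on vertices outside $R_a$ is $O(\operatorname{reg}_a(p))$.

*Step 1 (local coordinates).* Choose coordinates in which $|\cdot|_x$ is Euclidean. Write $\rho=\rho(x)$ and $\ell=\sqrt\gamma$. Near $x$, the polytope $Q$ is given by inequalities $e_i\ge0$, where the $e_i$ are affine, have unit gradient and vanish on the face. By the definition of $\rho$ and scaling, every $x_0$ on the face satisfies
$$\min_ie_i(x_0+h)\le|h|/\rho\qquad\text{for all }h.\tag{A.6}$$
Since $\sqrt{1+\sigma}<\rho$, we can choose $0<\eta<\tfrac14$ with
$$(1+\eta)\sqrt{1+\sigma}+\eta\le(1-4\eta)\rho.$$
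On a small ball $O$ around $x$,
$$\frac{|p-r|}{1+\eta}\le\sqrt{D(p,r)}\le(1+\eta)|p-r|.$$
Fix a rule and a selection of best responses, and let $\pi(p)$ be the probability that type $p$ receives the prize. Fix a point $x_0$ of the face in the concentric ball of half the radius.

*Step 2 (the corner is under-served).* Suppose $\pi\le1-\eta/(1+\sigma)$ throughout $Q\cap B(x_0,\eta\ell)$. A fixed fraction of this set lies at a distance of order $\ell$ from $\partial Q$. There, every other decision has regret at least a constant times $\ell$. The loss near $x_0$ is then at least a constant times $\ell^{d+1}$.

*Step 3 (outsiders are served).* Otherwise, some $p\in B(x_0,\eta\ell)$ chooses a report $r$ that yields the prize with probability above $1-\eta/(1+\sigma)$. The expected value of the decision at $r$ to the agent then exceeds $(1-\eta)\gamma$.

Comparison with truthful reporting gives $D(p,r)\le(1+\sigma)\gamma$. Since $J\le D$, we have $r\in O$ for small $\gamma$. Hence $|r-x_0|\le(1-4\eta)\rho\ell$, and (A.6) gives $e_i(r)\le(1-4\eta)\ell$ for some $i$.

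Every $p'\in B(r,(1-2\eta)\ell)$ has $D(p',r)\le(1-\eta)^2\gamma$. By sending $r$, it obtains at least $G(p')+\eta(1-\eta)\gamma$. Its optimal payoff is at most $G(p')+\gamma\pi(p')$, so $\pi(p')\ge\eta(1-\eta)$.

This ball contains a ball of diameter $\eta\ell$ on which $e_i\le-\eta\ell$. There the prize action has regret of order $\ell$. Again the loss near $x_0$ is at least a constant times $\ell^{d+1}$.

*Step 4 (summing along the face).* In both cases the loss arises within $O(\ell)$ of $x_0$, with constants independent of $x_0$ and of the rule. The face contains on the order of $\ell^{-(d-k)}$ admissible points $x_0$ whose neighborhoods are disjoint. The total loss is at least a constant times $\ell^{k+1}$. ∎

### A.5 Theorem 3.5: the loss exponents

If $\sigma<K_k$, Lemma 3.4 applies to a face of codimension at most $k$ and gives the lower bound. It remains to construct the rules.

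Write $\ell=\sqrt\gamma$ and $Q=\{e_i\ge0\text{ for all }i\}$, with one affine $e_i$ per facet. In part 2, let $\Sigma$ be the union of the faces of $Q$ of codimension $k$. In part 1, put $k=d+1$ and $\Sigma=\emptyset$, at infinite distance from every point. Fix a compact convex neighborhood $Q'\subset\Delta^\circ$ of $Q$. On $Q'$, both $J$ and $D$ are comparable to squared distance. Define
$$A=\{r:\ T_r+\gamma\le G\text{ on }\Delta\setminus Q\},\qquad U_1=\max_{r\in A}\,(T_r+\gamma).$$
The set $A$ is a compact subset of $Q$, and it is nonempty for small $\gamma$.

*Step 1 (types away from $\Sigma$ can reach $A$).* We claim there is $C_1$ such that, for small $\gamma$,
$$U_1(p)\ge G(p)-\sigma\gamma\qquad\text{whenever }p\in Q\text{ and }\operatorname{dist}(p,\Sigma)\ge C_1\ell.\tag{A.7}$$
If not, there are $\gamma_n\to0$ and violating types $p_n\in Q$ with $\operatorname{dist}(p_n,\Sigma)/\ell_n\to\infty$. Pass to a subsequence along which $p_n\to x$ and each ratio $e_i(p_n)/\ell_n$ either stays bounded or tends to infinity. Let $I$ be the set of indices with bounded ratios.

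The face $E=Q\cap\{e_i=0,\ i\in I\}$ contains $x$. Writing $p_n$ as a convex combination of the vertices of $Q$ shows that $\operatorname{dist}(p_n,E)=O(\ell_n)$. Hence $E$ has codimension less than $k$, and $I$ consists of exactly the constraints that vanish on $E$. There are three cases.

- If $I=\emptyset$, then $p_n\in A$ for large $n$, so $p_n$ satisfies (A.7).

- If $I=\{i\}$, choose $t>0$ such that $z=T_{p_n}+te_i$ has level $\gamma$, attained at $r$. Since $z(p_n)\ge G(p_n)$, identity (2.1) gives $J(p_n,r)\le\gamma$. Thus $r$ is interior and $z=T_r+\gamma$. Any $y$ with $z(y)>G(y)$ has $e_i(y)>0$ and lies within $O(\ell_n)$ of $p_n$, where the other constraints hold. So $r\in A$ and $U_1(p_n)\ge G(p_n)$.

- If $|I|\ge2$, then $k\ge3$ and $\sigma>K_{k-1}$. Approach $x$ from the relative interior of $E$ and use continuity of the Hessian. This gives $h$ with $|h|_x^2\le1+K_{k-1}$ whose $|\cdot|_x$-unit ball lies in the cone $\{v:\nabla e_i\cdot v\ge0,\ i\in I\}$. Put $r_n=p_n+(1+\eta)\ell_nh$ for a small fixed $\eta>0$. For large $n$, $D(p_n,r_n)\le(1+\sigma)\gamma_n$. Any $y$ with $D(y,r_n)<\gamma_n$ has $|y-r_n|_x\le(1+\eta)\ell_n$, so $y-p_n$ lies in the cone and $y\in Q$. Hence $r_n\in A$.

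Each case contradicts the choice of $p_n$, which proves (A.7).

*Step 2 (the rule).* Put $\widetilde U=\max\{U_1,\,G-\sigma\gamma\}$ and
$$B=\{r:\ T_r\le\widetilde U\text{ on }Q\},\qquad Z=\{r:\ \operatorname{dist}(r,\Sigma)\le C_1\ell\}.$$
Approve reports in $A$, reject reports in $(B\cup Z)\setminus A$, and sanction the rest. The sets $A$, $B$ and $Z$ are closed, so best responses exist. No type obtains more than $\widetilde U$ from approval or from the sanction.

*Step 3 (outsiders are rejected).* Let $x\notin Q$, so that $\widetilde U(x)\le G(x)$. If $\sigma=0$, every report is in $B$. If $x\notin Q'$, then $x\in B$ for small $\gamma$, because $D(\cdot,x)\ge J(\cdot,x)$ is uniformly positive on $Q$. In both cases truthful reporting is optimal and leads to rejection.

In the remaining case, $\sigma>0$ and $x\in Q'\setminus Q$. Choose $z$ with $z(x)=\widetilde U(x)$, where either $z=T_r+\gamma$ for some $r\in A$ or $z=T_x-\sigma\gamma$. Then $z\le\widetilde U$ everywhere, and $z<G$ on $\Delta\setminus Q$. For the first form of $z$, equality at a point outside $Q$ would be a local maximum of the concave function $z-G$, whose global maximum is $\gamma$.

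Take an affine $e$ that is negative on $Q$ and positive at $x$. Let $t>0$ be the largest number with $z+te\le G$ on $\Delta\cap\{e\ge0\}$. Equality holds at some $r'$ with $e(r')>0$. This is a local, and hence global, maximum of $z+te-G$.

By (2.1), $J(x,r')<\sigma\gamma$, so $r'$ is interior for small $\gamma$ and $z+te=T_{r'}$. On $Q$ we have $T_{r'}\le z\le\widetilde U$, and $r'\notin Q$, so $r'\in B\setminus A$. Since $T_{r'}(x)>\widetilde U(x)$, type $x$ chooses rejection.

*Step 4 (insiders).* A type in $Q\cap Z$ can report truthfully without being sanctioned. By (A.7), a type in $Q\setminus Z$ weakly prefers its best report in $A$ to the sanction and to every rejected report in $B$. If that type is farther than $C_2\ell$ from $\Sigma$, for a sufficiently large constant $C_2$, reports in $Z$ cost it more than $\sigma\gamma$, and it is approved.

Errors are therefore confined to the $C_2\ell$-neighborhood of $\Sigma$, and every type there has an unsanctioned best response. The neighborhood has volume $O(\ell^k)$, and either action has regret $O(\ell)$ on it. The loss is $O(\ell^{k+1})$, and it is zero when $\Sigma=\emptyset$.

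The limit $s_c/\gamma\to K_d$ follows from part 1, Lemma 3.4 and Theorem 3.1. ∎

### A.6 Theorem 3.6: all stakes

Identify outcomes with the vertices of $\Delta$, and affine functions with their values there. Put $\Gamma=\max_\Delta|G|$.

*Step 1 (necessity).* Suppose $a$ is not anchored. Give it a constant stake $\gamma>2\Gamma$, and give the other actions zero. In a first-best rule, some interior type chooses a report $r$ that yields $a$ with certainty, and $T_r$ is then finite.

For each $a'\ne a$, almost every type in $R_{a'}$ obtains at most $G$. So $T_r+\gamma\le G$ almost everywhere on $R_{a'}$, and by continuity everywhere on it. Every vertex lies in some such region. Hence $G(r)=T_r(r)\le\Gamma-\gamma<-\Gamma$, a contradiction.

*Step 2 (payoffs aligned with the principal's).* For each anchored $a$, fix an outcome $\omega_a$ at which it is uniquely optimal. Choose $m>\Gamma+\max_{a,\omega}b_a(\omega)$. Then choose $\lambda>0$ with $\lambda\operatorname{reg}_{a'}(\omega_a)\ge2m$ for every anchored $a$ and every $a'\ne a$.

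Given numbers $y_a\in[-m,m]$, one for each anchored action, let $z_0$ equal $y_a$ at $\omega_a$ and $-m$ at all other outcomes. For every action define
$$z_a(\omega)=z_0(\omega)-\lambda\operatorname{reg}_a(\omega).$$
Then $z_a-z_{a'}=\lambda(W_a-W_{a'})$ on $\Delta$. For anchored $a$, we have $z_a(\omega_a)=y_a$, and $z_a\le-m$ at every other outcome.

*Step 3 (matching the levels).* It follows that $L(z_a-b_a)$ is negative when $y_a=-m$ and positive when $y_a=m$, whatever the other coordinates are.

The Poincaré–Miranda theorem (Kulpa 1997) states that a continuous map from $[-m,m]^n$ to $\mathbb R^n$ has a zero if its $i$th component is nonpositive on the face $y_i=-m$ and nonnegative on the face $y_i=m$. Hence some $y$ gives $L(z_a-b_a)=0$ for all anchored $a$. By steepness, $z_a-b_a=T_{r_a}$ for an interior report $r_a$.

The function $T_{r_a}$ is at least $-\Gamma$ at some outcome, and it is below $-\Gamma$ at every outcome other than $\omega_a$. So the reports $r_a$ are distinct.

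If every action is anchored, let $r_a$ trigger $a$, and take $s>\max_\Delta(G-\max_az_a)$. The agent then maximizes $z_a(p)$, and therefore $W_a(p)$.

*Step 4 (one unanchored action).* Let $h$ be the remaining action, with $b_h<b_a$ for every anchored $a$. Then $z_h\le-m$ everywhere, so
$$L(z_h-b_h)<0<L(z_a-b_h).$$
Hence some $z_{a,h}$ strictly between $z_a$ and $z_h$ satisfies $z_{a,h}-b_h=T_{r'_a}$ for an interior report $r'_a$. Let $r'_a$ trigger $h$.

As in Step 3, the report $r'_a$ identifies $a$. It differs from $r_a$, because $z_{a,h}-b_h>z_a-b_a$ on $R_h$. All the reports are thus distinct, and we again take $s$ large enough to deter every other report.

If $p\notin R_h$, the report of an optimal anchored action is strictly better than every $r'_a$ and than the report of every suboptimal anchored action. If $p\in R_h$ and $a$ is suboptimal at $p$, then $z_{a,h}(p)>z_a(p)$, so $r_a$ is not chosen. In both cases every best response triggers an optimal action. ∎
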